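# Imaginary Inflation Removes the Bias of the Mean and Gain of a Linear Gaussian Ensemble Kalman Filter at Every Step, with Sharp Ensemble Size 2n+2

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a single inflation, chosen without knowledge of the true covariance, the model or the step, can make a finite ensemble Kalman filter exactly unbiased. The setting is a linear Gaussian system of dimension $n$ whose initial and model error covariances are each seen through $N$ Gaussian anomalies. We show that no real inflation is exact at two steps. We then construct a random, purely imaginary inflation from a matrix analogue of the Fejér kernel. With $N=2n+2$, it gives the exact Kalman mean and gain in expectation at every step of every such system, and the exact analysis covariance when the state is fully observed. This size is sharp: no rule that returns a complex covariance with positive semidefinite real part is exact for $N\le 2n+1$. For $N\ge 3n+2$ we construct a bounded complex inflation that also gives the exact covariance under partial observations, and that tends to the identity as $N\to\infty$. For the mean of a perfect model, $n$ can be replaced by the number of observed directions.

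## 1. Introduction

This paper determines when the sampling bias of an ensemble Kalman filter can be removed exactly, at all steps at once, by inflation alone.

The ensemble Kalman filter (EnKF) [8] puts sample covariances into the Kalman formulas. These formulas are nonlinear in the covariance, so an unbiased input gives a biased output. Inflation [2] is a standard remedy. The square-root filter is consistent for large ensembles [11], and the leading term of the bias has been computed and used to choose inflation factors [9, 15]. For perturbed observations, time-uniform bias and fluctuation estimates are known in continuous time [3], in the scalar discrete case [4], and in the multivariate discrete case [5]. These results bound or reduce the bias. In continuous time it has been removed by randomizing over arbitrarily large ensembles [1].

Popov and Sandu [14] sought exactness at a finite step with a finite ensemble. For a scalar perfect model they derived step-wise inflation factors and mean corrections. These depend on the true initial variance, which the ensemble is meant to estimate. Separately, they multiplied observation perturbations by $\mathrm i$ in order to simplify a calculation. Together, the two ideas suggest our question: *can the knowledge of the true covariance be dispensed with if the inflation itself is allowed to be imaginary?*

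We show that it can. Among inflations whose output has positive semidefinite real part, an exact one exists if and only if $N\ge 2n+2$. The condition on the real part is the one that keeps every normalized gain a contraction. The inflation factor has a law that depends only on $n$, and no mean correction is needed. Compared with [14], the result needs no true covariance, and it covers any dimension, sampled model error and partial observations without localization.

Several ingredients have precedents. Stefanski [16] used imaginary noise to estimate entire functions of a normal mean without bias. Lloyd [12] observed that Cauchy disorder makes an averaged resolvent exactly computable, and our scalar case reduces to this mechanism. Truncated determinants are the unbiased estimators of Ghurye and Olkin [10]. Dereziński et al. [6] obtained exactly unbiased regularized inverses from determinantal sketches, whose law depends on the target matrix and the regularizer. To our knowledge, the matrix construction below, its exactness for all models and steps simultaneously, and the threshold $2n+2$ are new.

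Section 2 fixes the setting. Section 3 extends the Kalman recursion to complex covariances and rules out real inflation. Section 4 defines the imaginary inflation, proves its exactness (Subsection 4.3), proves that its ensemble size is minimal (Subsection 4.4), and constructs a bounded version (Subsection 4.5). Section 5 treats undersampled ensembles, and Section 6 concludes. The auxiliary probability results are in the appendix.

## 2. Background

**Assumption 2.1 (Model and observations).** The state $x_k\in\mathbb R^n$ and the observations satisfy
$$x_{k+1}=M_kx_k+\xi_k,\qquad y_k=H_kx_k+\eta_k .$$
Here $x_0\sim\mathcal N(\bar x_0,P_0)$, $\xi_k\sim\mathcal N(0,Q_k)$ and $\eta_k\sim\mathcal N(0,R_k)$ are independent, with $P_0,Q_k\succeq0$ and $R_k\succ0$. The real matrices $M_k$ and $H_k$ are arbitrary.

The Kalman filter starts from $x^f_0=\bar x_0$ and $P^f_0=P_0$, and iterates
$$
\begin{aligned}
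K_k&=P^f_kH_k^\top(H_kP^f_kH_k^\top+R_k)^{-1},\\
x^a_k&=x^f_k+K_k(y_k-H_kx^f_k), & P^a_k&=(I-K_kH_k)P^f_k,\\
x^f_{k+1}&=M_kx^a_k, & P^f_{k+1}&=M_kP^a_kM_k^\top+Q_k .
\end{aligned}\tag{2.1}
$$

**Assumption 2.2 (Sampled covariances).** Each $P\in\{P_0,Q_0,Q_1,\dots\}$ is available only through an $n\times N$ anomaly matrix $A$ with independent $\mathcal N(0,P)$ columns. These ensembles are independent of one another and of the system. The quantities $\bar x_0,M_k,H_k,R_k$ are known.

As in [14], the anomalies are not recentred, so $N$ of them correspond to $N+1$ members of a centred ensemble. Unless stated otherwise, the observations are held fixed and $\mathbb E$ averages over the ensembles and the inflation. We write
$$\hat P=\tfrac1NAA^\top,\quad \alpha=\tfrac N2,\quad V=\alpha\hat P,\quad \rho=\tfrac{n+1}2,\quad \nu=\alpha-\rho .$$
For real symmetric $X$, let $\Delta^\gamma(X)=(\det X)^\gamma$ if $X\succ0$, and $\Delta^\gamma(X)=0$ otherwise. If $P\succ0$ and $N\ge n$, then $V$ has the Wishart density proportional to $\Delta^\nu(V)e^{-\operatorname{tr}P^{-1}V}$.

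Let $\Phi_k=M_{k-1}\cdots M_0$, $z_k=\Phi_k\bar x_0$ and $v_k=y_k-H_kz_k$. The model is *perfect* if all $Q_k$ are known to be zero. In that case, stack the matrices $R_l^{-1/2}H_l\Phi_l$ into $\mathcal H$ and the vectors $R_l^{-1/2}v_l$ into $v$, for $l\le k$. Gaussian conditioning gives
$$x^a_k=z_k+\Phi_kP_0\mathcal H^\top(I+\mathcal HP_0\mathcal H^\top)^{-1}v .\tag{2.2}$$

The *test system* is the perfect model with $M_k=H_k=R_k=I$ and $\bar x_0=0$. For it,
$$K_k=P^a_k=P_0\bigl(I+(k+1)P_0\bigr)^{-1},\qquad x^a_k=K_k(y_0+\dots+y_k).\tag{2.3}$$

## 3. The Kalman Filter with Complex Covariances

### 3.1 Definition of the filter

A complex symmetric matrix $Z$ is *admissible* if $\operatorname{Re}Z\succeq0$. For such matrices, the entrywise real part is also the Hermitian part. Let $\mathcal Z$ be the set of admissible $n\times n$ matrices. A function is *regular* if it is holomorphic near $\mathcal Z$, or near a power of $\mathcal Z$. Bounds on regular functions are always meant on that set.

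A *rule of size $N$* measurably turns an ensemble $A$, together with independent auxiliary randomness, into a matrix $\tilde P\in\mathcal Z$. It does not see the true covariance, the model or the step.

The associated filter applies the rule independently to each ensemble and runs (2.1) with $\tilde P_0,\tilde Q_0,\tilde Q_1,\dots$ as inputs. For a perfect model, $\tilde Q_k=0$. Transposes are *not* conjugated. Outputs are marked with a tilde. The rule $\tilde P=\hat P$ gives the square-root EnKF, with model error entering through its sample covariance.

A rule is *exact* if
$$\mathbb E\,\tilde x^a_k=x^a_k\quad\text{and}\quad\mathbb E\,\tilde K_k=K_k$$
for every system, all observations and every step. The real parts of its outputs are then real unbiased estimators.

### 3.2 Properties of the filter

The first lemma explains the choice of $\mathcal Z$.

**Lemma 3.1.** *Let $Z$ be admissible.*

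1. *If $Z$ is invertible, then $Z^{-1}$ is admissible.*
2. *We have $\|(I+Z)^{-1}\|\le1$ and $|\det(I+Z)|\ge\|I+Z\|\ge1$.*
3. *The matrix $K=Z(I+Z)^{-1}$ satisfies $K^*K\preceq\operatorname{Re}K$, with equality if $\operatorname{Re}Z=0$. In particular, $\|K\|\le1$.*

*Conversely, if $Z$ is symmetric and $\|Z(Z+rI)^{-1}\|\le1$ for all $r>0$, then $Z$ is admissible.*

*Proof.* Every invertible symmetric $X$ satisfies $\operatorname{Re}X^{-1}=(X^{-1})^*(\operatorname{Re}X)X^{-1}$, which gives (1). Since $\operatorname{Re}w^*(I+Z)w\ge|w|^2$, all singular values of $I+Z$ are at least one, which gives (2). With $G=(I+Z)^{-1}=I-K$,
$$\operatorname{Re}K-K^*K=\operatorname{Re}G-G^*G=G^*(\operatorname{Re}Z)G,$$
which gives (3). For the converse, expand $|Zw|^2\le|(Z+rI)w|^2$, divide by $r$, and let $r\to0$. ∎

Put $F_k=(I-K_kH_k)M_{k-1}$ and $K_{k,l}=F_k\cdots F_{l+1}K_l$, so that $K_{k,k}=K_k$.

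**Lemma 3.2.** *For admissible inputs, (2.1) is well defined and its covariances are admissible. Its outputs are regular functions of the inputs, of polynomial growth. Moreover,*
$$P^a_kH_k^\top=K_kR_k,\qquad x^a_k=z_k+\sum_{l\le k}K_{k,l}v_l,\qquad \sum_{l\le k}K_{k,l}R_lK_{k,l}^*\preceq\operatorname{Re}P^a_k .\tag{3.1}$$

*Proof.* Suppose that $P^f_k$ is admissible. By Lemma 3.1, the inverse in (2.1) exists and has norm at most $\|R_k^{-1}\|$. The matrix $P^a_k$ is symmetric, and the first identity follows from the definition of $K_k$. That identity implies
$$P^a_k=(I-K_kH_k)P^f_k(I-K_kH_k)^*+K_kR_kK_k^*,$$
because the right side equals $P^a_k-P^a_kH_k^\top K_k^*+K_kR_kK_k^*$.

Taking Hermitian parts shows that $P^a_k$ is admissible, and hence so is $P^f_{k+1}$. It also shows that $\operatorname{Re}P^a_0\succeq K_0R_0K_0^*$ and
$$\operatorname{Re}P^a_k\succeq F_k(\operatorname{Re}P^a_{k-1})F_k^*+K_kR_kK_k^* .$$
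Iterating gives the inequality in (3.1). The formula for the mean follows from $x^a_k-z_k=F_k(x^a_{k-1}-z_{k-1})+K_kv_k$. Finally, all outputs are rational in the inputs, and the only inverses taken are uniformly bounded. ∎

Formulas (2.2) and (2.3) are rational identities, so they remain valid for admissible $P_0$.

**Theorem 3.1 (Real inflation is not exact).** *Let a rule of any size take only real values. In the test system, there is at most one $P_0\succ0$ for which $\mathbb E\tilde K_k=K_k$ at both $k=0$ and $k=1$.*

*Proof.* By (2.3), $\tilde K_1=\tilde K_0(I+\tilde K_0)^{-1}$. The function $X\mapsto\operatorname{tr}X(I+X)^{-1}$ is strictly concave on $X\succeq0$. Equality in Jensen's inequality forces $\tilde K_0=K_0$, and so $\tilde P_0=P_0$, almost surely. The laws of $A$ for different $P_0\succ0$ have the same null sets, so this cannot hold for two values of $P_0$. ∎

### 3.3 Reproducing matrices

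We say that a random $\tilde P\in\mathcal Z$ *reproduces* a real $P\succeq0$ if $\mathbb Ef(\tilde P)=f(P)$ for every bounded regular $f$. By Fubini's theorem, independent reproducing matrices have the same property jointly. Gains need not be bounded, so we require an extension.

**Lemma 3.3.** *Let $\tilde{\mathbf P}$ be a finite list of independent matrices that reproduce the list $\mathbf P$. Let $f$ and $g$ be regular, with $\operatorname{Re}g\ge0$.*

1. *We have $\mathbb E\operatorname{Re}g(\tilde{\mathbf P})\le\operatorname{Re}g(\mathbf P)$.*
2. *If $|f|^2\le\operatorname{Re}g$, then $f(\tilde{\mathbf P})$ is square integrable and has mean $f(\mathbf P)$.*
3. *If $f$ has polynomial growth and $\tilde{\mathbf P}$ has moments of all orders, then $\mathbb Ef(\tilde{\mathbf P})=f(\mathbf P)$.*

*Proof.* The function $g_\varepsilon=g/(1+\varepsilon g)$ is bounded and regular, and has nonnegative real part. Fatou's lemma as $\varepsilon\to0$ gives (1).

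In case (2), square integrability follows from (1). The regular function $f_\varepsilon=f/(1+\varepsilon g)$ satisfies $|f_\varepsilon|^2\le\operatorname{Re}g_\varepsilon\le1/\varepsilon$ and $|f_\varepsilon|\le|f|$. Dominated convergence applies.

In case (3), take $f_\varepsilon=f\prod_l\det(I+\varepsilon Z_l)^{-q}$, where the $Z_l$ are the arguments of $f$. By Lemma 3.1(2), $f_\varepsilon$ is bounded for large $q$, and $|f_\varepsilon|\le|f|$. Dominated convergence applies again. ∎

**Theorem 3.2.** *Suppose that, for every $P\succeq0$, the output of a rule reproduces $P$. Then the rule is exact, and at every step*
$$\mathbb E\,\tilde P^a_kH_k^\top=P^a_kH_k^\top,\qquad \mathbb E\,\tilde K_kR_k\tilde K_k^*\preceq P^a_k .$$
*Moreover, $\mathbb E\tilde P^a_k=P^a_k$ if $H_k$ has rank $n$, or if the output of the rule has moments of all orders.*

*Proof.* By (3.1), each entry $f$ of $K_{k,l}$ satisfies $|f|^2\le\operatorname{Re}g$ with $g=\|R_l^{-1}\|\operatorname{tr}P^a_k$. Lemma 3.3(2) gives $\mathbb E\tilde K_{k,l}=K_{k,l}$. The identities in (3.1) then give exactness and the formula for $\mathbb E\tilde P^a_kH_k^\top$. If $H_k$ has rank $n$, multiply this formula by a right inverse of $H_k^\top$.

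The inequality follows from (3.1) and Lemma 3.3(1) with $g=w^*P^a_kw$, for $w\in\mathbb C^n$. The last claim is Lemma 3.3(3). ∎

## 4. The Imaginary Inflation Ensemble Kalman Filter

### 4.1 Definition of the inflation

Give the real symmetric matrices the inner product $\operatorname{tr}XY$ and the corresponding Lebesgue measure. Let $D=n(n+1)/2$ be their dimension, and let $\mathcal I=\{X:0\prec X\prec I\}$. The *matrix Fejér law* is the law of a real symmetric $U$ with density
$$\frac1{(2\pi)^D|\mathcal I|}\left|\int_{\mathcal I}e^{\mathrm i\operatorname{tr}UX}\,dX\right|^2 .\tag{4.1}$$
This is a probability density by Plancherel's theorem. It is invariant under $U\mapsto OUO^\top$ for orthogonal $O$, and $U$ is almost surely invertible.

For $N=2n+2$, draw $U$ independently of the ensemble and set
$$\tilde P=\hat P^{1/2}\,\Theta\,\hat P^{1/2},\qquad \Theta=(n+1)(\mathrm iU)^{-1}.\tag{4.2}$$
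The factor $\Theta$ is purely imaginary, so $\tilde P$ is admissible. For larger $N$, this rule uses $2n+2$ of the anomalies.

*Remark.* The filter can be run on anomalies. If $\hat P\succ0$, then $\tilde A=\hat P^{1/2}\Theta^{1/2}\hat P^{-1/2}A$ satisfies $\tilde A\tilde A^\top/N=\tilde P$. The analysis is the usual transform $\tilde A\mapsto\tilde A(I+Y^\top Y/N)^{-1/2}$, with $Y=R_k^{-1/2}H_k\tilde A$ and principal square roots. Inflated model error anomalies are appended as extra columns.

### 4.2 Properties of the inflation

**Lemma 4.1.** *For every real $T\succeq0$, we have $\mathbb Ee^{-\mathrm i\operatorname{tr}TU}=\Delta^\rho(I-T)$.*

*Proof.* By Parseval's identity, the left side is $|\mathcal I\cap(\mathcal I+T)|/|\mathcal I|$. Since $T\succeq0$, the intersection is $\{X:T\prec X\prec I\}$. It is empty unless $T\prec I$. If $T\prec I$, it is the image of $\mathcal I$ under
$$X\mapsto T+(I-T)^{1/2}X(I-T)^{1/2},$$
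and this map has Jacobian $\det(I-T)^{(n+1)/2}$. ∎

**Lemma 4.2.** *Let $N>n+1$. Let $\Omega\in\mathcal Z$ be almost surely invertible, orthogonally invariant and independent of $A$. Suppose that*
$$\mathbb Ee^{-\operatorname{tr}T\Omega}=\Delta^\nu(I-T)\quad\text{for all real }T\succeq0 .\tag{4.3}$$
*Then $\tilde P=V^{1/2}\Omega^{-1}V^{1/2}$ reproduces $P$, for every $P\succeq0$.*

*Proof.* First let $P=I$. Applying (4.3) to $V^{-1/2}TV^{-1/2}$ gives
$$\mathbb E\bigl[e^{-\operatorname{tr}T\tilde P^{-1}}\mid V\bigr]=\Delta^\nu(V-T)/\Delta^\nu(V).$$
By Lemma A.1, the mean of this expression is $e^{-\operatorname{tr}T}$. By Lemma A.2, $\tilde P$ reproduces $I$.

In general, write $A=P^{1/2}A'$ with $A'$ standard Gaussian, and use primes for the objects built from $A'$. The matrices $V^{1/2}$ and $P^{1/2}(V')^{1/2}$ have the same product with their own transposes. They therefore differ by a right orthogonal factor. By the invariance of $\Omega$, the matrix $\tilde P$ has the law of $P^{1/2}\tilde P'P^{1/2}$. If $f$ is bounded and regular, then so is $Z\mapsto f(P^{1/2}ZP^{1/2})$, and the claim follows. ∎

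### 4.3 Exactness in the case of a finite ensemble

**Theorem 4.1 (Imaginary inflation is exact).** *Under Assumptions 2.1 and 2.2 with $N=2n+2$, the rule (4.2) is exact. It also gives $\mathbb E\tilde P^a_kH_k^\top=P^a_kH_k^\top$ at every step, and $\mathbb E\tilde P^a_k=P^a_k$ whenever $H_k$ has rank $n$.*

*Proof.* Here $\alpha=n+1$ and $\nu=\rho$. By Lemma 4.1, $\Omega=\mathrm iU$ satisfies (4.3). Apply Lemma 4.2 and Theorem 3.2. ∎

*Remark.* For $n=1$, the density of $U$ is $(1-\cos u)/(\pi u^2)$, and the rule is $\tilde p_0=2\hat p_0/(\mathrm iU)$ with four anomalies. Then $1/\tilde p_0$ is $\mathrm i$ times a Cauchy variable of scale $1/p_0$. The Poisson integral formula gives
$$\mathbb E\,\frac{\tilde p_0}{S\tilde p_0+r}=\frac{p_0}{Sp_0+r}\qquad\text{for all }S,r>0 .$$
This one random factor therefore replaces the whole sequence of inflation factors and mean corrections in [14].

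The added variance can be bounded independently of the model and the step.

**Corollary 4.1.** *Let the model be perfect and use the rule (4.2). Averaging also over the observations,*
$$\mathbb E\,\bigl|R_k^{-1/2}H_k(\operatorname{Re}\tilde x^a_k-x^a_k)\bigr|^2\le n/2\qquad\text{for all }k.$$
*For the average of $J$ independent copies of the filter, the bound is $n/(2J)$.*

*Proof.* In the notation of (2.2), let $C=\mathcal HP_0\mathcal H^\top$ and $\mathcal K=C(I+C)^{-1}$. Put $\delta=(\tilde{\mathcal K}-\mathcal K)v$. The last block of $\delta$ is $R_k^{-1/2}H_k(\tilde x^a_k-x^a_k)$.

By Lemma 3.1(3), $\tilde{\mathcal K}$ is a bounded regular function of $\tilde P_0$, and $\tilde{\mathcal K}^*\tilde{\mathcal K}=\operatorname{Re}\tilde{\mathcal K}$. Since $\tilde P_0$ reproduces $P_0$,
$$\mathbb E(\tilde{\mathcal K}-\mathcal K)^*(\tilde{\mathcal K}-\mathcal K)=\mathcal K-\mathcal K^2,\qquad \mathbb E(\tilde{\mathcal K}-\mathcal K)^\top(\tilde{\mathcal K}-\mathcal K)=0 .$$
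The vector $v$ has covariance $I+C=(I-\mathcal K)^{-1}$. Hence
$$\mathbb E|\operatorname{Re}\delta|^2=\tfrac12\,\mathbb E\bigl(\delta^*\delta+\operatorname{Re}\delta^\top\delta\bigr)=\tfrac12\operatorname{tr}\mathcal K\le n/2 .$$
Given the observations, the errors of independent copies are independent and centred. This gives the factor $1/J$. ∎

### 4.4 The minimal ensemble size

The size $2n+2$ arose from a Jacobian, and one might expect another construction to need fewer anomalies. No admissible one does, even for the single test system.

**Theorem 4.2 (The threshold is sharp).** *Let $N\le2n+1$. No rule of size $N$ satisfies*
$$\mathbb E\operatorname{Re}\operatorname{tr}\tilde K_k=\operatorname{tr}K_k$$
*in the test system for all $k\ge0$ and all $P_0\succ0$. Consequently, an exact rule exists if and only if $N\ge2n+2$.*

By (2.3), the same obstruction applies if only the analysis mean, or only the analysis covariance, is required to be unbiased.

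*Proof.* Suppose that such a rule exists. A rule may ignore anomalies, so we can take $N=2n+1$. Conjugating its output with probability $1/2$, we can also assume that $\mathbb E\operatorname{tr}\tilde K_k=\operatorname{tr}K_k$. Write $P=P_0$.

*Step 1: continuation in the step number.* For $\operatorname{Re}s>0$ and $Z\in\mathcal Z$, let
$$h(s,Z)=\operatorname{tr}(s^{-1}I+Z)^{-1}.$$
The eigenvalues of $Z$ have nonnegative real parts. So $h$ is holomorphic in $s$, has positive real part, and is at most $n|s|^2/\operatorname{Re}s$ in modulus.

At $s=k+1$, formula (2.3) gives $h(s,\tilde P)=s(n-s\operatorname{tr}\tilde K_k)$. Hence the bounded holomorphic function
$$\bigl(1+\mathbb Eh(s,\tilde P)\bigr)^{-1}-\bigl(1+h(s,P)\bigr)^{-1}$$
vanishes at every positive integer. These zeros violate the Blaschke condition for the half-plane, so the function vanishes identically. Thus, for $s>0$,
$$\mathbb Eh(s,\tilde P)=s\bigl(n-\operatorname{tr}sP(I+sP)^{-1}\bigr).\tag{4.4}$$

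*Step 2: conditioning on the sample covariance.* The law of $A$ given $V$ does not depend on $P$. Neither, then, does $\bar h(s,V)=\mathbb E[h(s,\tilde P)\mid V]$. For each $V$, this function is holomorphic in $s$ and has nonnegative real part.

Lemma A.3 provides a continuous function $\tau$ with $\mathbb E\tau(V)=\operatorname{tr}P(I+P)^{-1}$ for all $P\succ0$. By (4.4), the functions $\bar h(s,V)$ and $s(n-\tau(sV))$ have the same mean for every $P\succ0$. Uniqueness of Laplace transforms shows that, for almost every $V$,
$$\bar h(s,V)=s\bigl(n-\tau(sV)\bigr)\quad\text{for all rational }s>0 .\tag{4.5}$$

*Step 3: passing to $V=I$.* By Lemma A.4, $g(s)=s(n-\tau(sI))$ extends to an entire function. Choose $V_j\to I$ for which (4.5) holds. The functions
$$\frac{1-\bar h(s,V_j)}{1+\bar h(s,V_j)}$$
are bounded by one on the half-plane. By Montel's theorem, a subsequence converges to a holomorphic $c$ with $|c|\le1$.

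By the continuity of $\tau$, we have $(1+g)c=1-g$ at the positive rationals, and therefore on the whole half-plane. It follows that $|1-g|\le|1+g|$ there, that is, $\operatorname{Re}g\ge0$. By continuity, $\operatorname{Re}g(\mathrm iy)\ge0$ for all real $y$.

*Step 4: the contradiction.* By Lemma A.4, as $y\to+\infty$,
$$\operatorname{Re}g(\mathrm iy)=-y^{1/2}\operatorname{Re}\bigl(\mathrm i\,c_1e^{-\mathrm iy}\bigr)+O(1),\qquad c_1\ne0 .$$
This expression takes negative values. The final assertion of the theorem follows from Theorem 4.1. ∎

### 4.5 Bounded inflation factors

The rule (4.2) cannot give the full covariance under all partial observations. For example, if $H_0=0$, then $\tilde P^a_0$ is purely imaginary. The factor $\Theta$ is also far from the identity. A somewhat larger ensemble repairs the first defect, and a large ensemble repairs the second.

Let $N\ge3n+2$ and $\mu=\alpha-n-1$, so that $\mu>(n-1)/2$. Let $C_\kappa$ be the zonal polynomials, indexed by partitions with at most $n$ parts. Let $(a)_\kappa=\prod_j(a-\frac{j-1}2)_{\kappa_j}$, and let $\Gamma_n$ be the multivariate gamma function. We use two identities from [13, §§7.2–7.3]:
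$$\det(I-X)^{n+1}=\sum_\kappa(-n-1)_\kappa\frac{C_\kappa(X)}{|\kappa|!},\tag{4.6}$$
$$\int e^{-\operatorname{tr}\Lambda X}\Delta^{a-\rho}(X)\,C_\kappa(X)\,dX=(a)_\kappa\Gamma_n(a)(\det\Lambda)^{-a}C_\kappa(\Lambda^{-1}).\tag{4.7}$$
The sum in (4.6) is finite, and (4.7) holds for $a>(n-1)/2$ and $\Lambda\succ0$. For $u>0$, define the polynomial
$$\ell_u(X)=\sum_\kappa\frac{(-n-1)_\kappa\,u^{|\kappa|}}{(\mu)_\kappa}\frac{C_\kappa(X)}{|\kappa|!}$$
and the weight $w(X)=\Delta^{\mu-\rho}(X)e^{-u\operatorname{tr}X}\ell_u(X)$.

**Lemma 4.3.** *Suppose that $\ell_u>0$ on $\mathcal I$. Let $B\in\mathcal I$ be independent of $U$, with density proportional to $\Delta^\rho(B)\,w(I-B)$. Then*
$$\Omega=uI+\mathrm iB^{-1/2}UB^{-1/2}$$
*is admissible, invertible and orthogonally invariant, and it satisfies (4.3).*

*Proof.* Only (4.3) needs an argument. By (4.6) and (4.7), the Laplace transform of $w$ is
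$$\Gamma_n(\mu)(\det\Lambda)^{n+1}\det(\Lambda+uI)^{-\alpha}.$$
That of $\Delta^\rho$ is $\Gamma_n(n+1)(\det\Lambda)^{-n-1}$. Their product is a positive multiple of the transform of $\Delta^\nu(Y)e^{-u\operatorname{tr}Y}$. Hence, for some $c>0$,
$$\int\Delta^\rho(Y-X)\,w(X)\,dX=c\,\Delta^\nu(Y)e^{-u\operatorname{tr}Y}.$$
This holds for every $Y$, since both sides are continuous.

Put $Y=I-T$ with $T\succeq0$, and substitute $X=I-B$. The integrand vanishes unless $B\in\mathcal I$. Dividing by the case $T=0$ gives
$$\mathbb E\bigl[\Delta^\rho(B-T)/\Delta^\rho(B)\bigr]=\Delta^\nu(I-T)e^{u\operatorname{tr}T}.$$
By Lemma 4.1, $\mathbb E[e^{-\operatorname{tr}T\Omega}\mid B]=e^{-u\operatorname{tr}T}\Delta^\rho(B-T)/\Delta^\rho(B)$. Taking expectations proves (4.3). ∎

**Theorem 4.3 (Bounded exact inflation).** *For each $N\ge3n+2$, there is a bounded random $\Theta_N\in\mathcal Z$, independent of the ensemble, such that the rule $\tilde P=\hat P^{1/2}\Theta_N\hat P^{1/2}$ is exact. This rule gives $\mathbb E\tilde P^a_k=P^a_k$ at every step, for arbitrary $H_k$. For fixed $n$, the factors can be chosen so that $\mathbb E\|\Theta_N-I\|_F^2\to0$ as $N\to\infty$.*

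*Proof.* As $u\to0$, we have $\ell_u\to1$ uniformly on $\mathcal I$. So Lemma 4.3 applies for some $u>0$. Take $\Theta_N=\alpha\Omega^{-1}$. Since $\operatorname{Re}\Omega=uI$, we have $\|\Theta_N\|\le\alpha/u$, and $\tilde P$ has moments of all orders. Lemma 4.2 and Theorem 3.2 give exactness and the statement about covariances.

Now fix $\gamma\in(0,1)$ and take $u=\gamma\alpha$. As $N\to\infty$, we have $u^{|\kappa|}/(\mu)_\kappa\to\gamma^{|\kappa|}$. By (4.6), $\ell_u$ converges uniformly on $\mathcal I$ to $\det(I-\gamma X)^{n+1}$, which is at least $(1-\gamma)^{n(n+1)}$. We may therefore choose $u=u_N$ with $u_N/\alpha\to1$.

From $\operatorname{Re}\Omega=uI$ we obtain $\Theta_N^*\Theta_N=(\alpha/u)\operatorname{Re}\Theta_N$. Lemma 3.3(3) with $P=I$ gives $\mathbb E\operatorname{tr}\Theta_N=\mathbb E\operatorname{tr}\tilde P=n$. Thus
$$\mathbb E\|\Theta_N-I\|_F^2=n(\alpha/u_N-1)\to0 .\qquad∎$$

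## 5. Extending to the Undersampled Case

For the mean of a perfect model, only the observed directions count. Let $\Pi$ be a known $m\times n$ matrix of rank $m$. A perfect model is *observed through $\Pi$* if $H_l\Phi_l=J_l\Pi$ for some matrices $J_l$, at all steps under consideration. In this section a rule may depend on $\Pi$.

**Theorem 5.1.** *Let $P_0\succ0$ be unknown, and let $n\ge m$ be arbitrary. There is a rule with $\mathbb E\tilde x^a_k=x^a_k$ for all such $P_0$, all perfect models observed through $\Pi$ and all observations if and only if $N\ge2m+2$.*

*Proof.* Take $N=2m+2$. Let $Y=\Pi A$ and $C=\Pi P_0\Pi^\top$. Let $\tilde C$ be the output of (4.2), in dimension $m$, for the ensemble $Y$. Define
$$\hat L=AY^\top(YY^\top)^{-1},\qquad\tilde P_0=\hat L\tilde C\hat L^\top .$$
Write $\mathcal H=\mathcal J\Pi$. Since $\Pi\hat L=I$, formula (2.2) becomes
$$\tilde x^a_k=z_k+\Phi_k\hat L\,\tilde b,\qquad \tilde b=\tilde C\mathcal J^\top(I+\mathcal J\tilde C\mathcal J^\top)^{-1}v .$$

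The vector $\tilde b$ is an analysis mean of the $m$-dimensional filter with identity dynamics. By Theorem 4.1 and Lemma 3.3(2), it is square integrable, with mean $C\mathcal J^\top(I+\mathcal JC\mathcal J^\top)^{-1}v$.

Given $Y$, the regression matrix $\hat L$ is independent of $\tilde b$ and has mean $P_0\Pi^\top C^{-1}$. It is square integrable because $\mathbb E\operatorname{tr}(YY^\top)^{-1}<\infty$ for $N>m+1$. Multiplying the two means gives (2.2).

For the converse, choose coordinates in which $\Pi=[I\ \ 0]$. Take $M_k=I$, $H_k=\Pi$, $R_k=I$, $\bar x_0=0$ and $P_0=\operatorname{diag}(C,I)$. Then $\Pi\tilde P_0\Pi^\top$ is a rule in dimension $m$, with the unobserved rows of $A$ serving as auxiliary randomness. It gives an unbiased mean in the $m$-dimensional test system, so Theorem 4.2 requires $N\ge2m+2$. ∎

## 6. Conclusions

No real inflation that ignores the step and the true covariance makes the linear Gaussian EnKF unbiased at every step. An imaginary inflation does so for the mean and the gain. Among rules with positive semidefinite real part, this is possible exactly when $N\ge2n+2$. From $N=3n+2$ on, a bounded complex inflation also makes the full covariance unbiased under arbitrary observation operators.

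The results use linearity and Gaussian anomalies, and the lower bound concerns admissible rules only. We have not determined whether the full covariance can be made unbiased under all partial observations when $2n+2\le N<3n+2$. The density (4.1) is explicit, but we give no efficient sampler for large $n$. Finding one is the main step towards a practical method.

## Appendix A. Auxiliary Probability Results

**Lemma A.1.** *Let $P\succ0$ and $N>n+1$. For real $T\succeq0$ and measurable $\varphi\ge0$,*
$$\mathbb E\left[\varphi(V-T)\frac{\Delta^\nu(V-T)}{\Delta^\nu(V)}\right]=e^{-\operatorname{tr}P^{-1}T}\,\mathbb E\varphi(V).$$

*Proof.* Integrate against the Wishart density and substitute $V=X+T$. ∎

The next proof uses the Paley–Wiener theorem for tubes [17, Ch. III, Thm. 3.1]. It states that if $h$ is holomorphic on $\{\operatorname{Re}Z\succ0\}$ and $\sup_{X\succ0}\int|h(X+\mathrm iY)|^2dY<\infty$, then
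$$h(Z)=\int_{T\succeq0}e^{-\operatorname{tr}TZ}\psi(T)\,dT\quad\text{for some }\psi\in L^2 .$$

**Lemma A.2.** *Let $\Lambda\in\mathcal Z$ be almost surely invertible, with $\mathbb Ee^{-\operatorname{tr}T\Lambda}=e^{-\operatorname{tr}T}$ for all real $T\succeq0$. Then $\Lambda^{-1}$ reproduces $I$.*

*Proof.* Let $f$ be bounded and regular, and put $h_\varepsilon(Z)=f(Z^{-1})\det(I+\varepsilon Z)^{-n^2}$. For $X\succ0$,
$$\det(I+X+\mathrm iY)=\det(I+\mathrm iY)\,\det\bigl(I+X^{1/2}(I+\mathrm iY)^{-1}X^{1/2}\bigr).$$
The last factor has modulus at least one, by Lemma 3.1. Therefore
$$|\det(I+\varepsilon X+\mathrm i\varepsilon Y)|^2\ge1+\varepsilon^2\operatorname{tr}Y^2 .$$
Since $2n^2>D$, the Paley–Wiener theorem applies to $h_\varepsilon$.

For $\delta>0$, the function $e^{-\delta\operatorname{tr}T}\psi(T)$ is integrable by the Cauchy–Schwarz inequality. Fubini's theorem gives $\mathbb Eh_\varepsilon(\Lambda+\delta I)=h_\varepsilon((1+\delta)I)$. Let $\varepsilon,\delta\to0$ and use bounded convergence. ∎

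For the rest of the appendix, $N=2n+1$, so that $\nu=n/2$. Let $e_j(X)$ be the sum of the principal $j\times j$ minors of $X$, and let $d_j=\prod_{l=0}^{j-1}(\nu+l/2)$. Let $T=\frac12GG^\top$, where $G$ is an $n\times2$ standard Gaussian matrix. For $V\succ0$, define
$$\tau(V)=\sum_{j=0}^{n-1}(n-j)\,d_j\,\mathbb E_T\left[e_j\bigl((V-T)^{-1}\bigr)\frac{\Delta^\nu(V-T)}{\Delta^\nu(V)}\right],\tag{A.1}$$
where the bracket is zero unless $V\succ T$.

**Lemma A.3.** *The function $\tau$ is continuous, and $\mathbb E\tau(V)=\operatorname{tr}P(I+P)^{-1}$ for every $P\succ0$.*

*Proof.* For $n=1$, only the term $j=0$ occurs, and its integrand is bounded and continuous. For $n\ge2$, we have
$$e_j(X^{-1})\Delta^\nu(X)=e_{n-j}(X)\Delta^{\nu-1}(X),\qquad\nu\ge1 .$$
So the integrand is bounded, locally uniformly in $V$. It is continuous in $V$ outside the null event $\det(V-T)=0$. This proves continuity.

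Let $\Lambda=P^{-1}$, and let $J$ be an index set of size $j$. By [13, §3.2], the inverse of $(V^{-1})_{JJ}$ is one half of a Wishart matrix with $N-n+j$ degrees of freedom and scale $(\Lambda_{JJ})^{-1}$. Its determinant is $(\det\Lambda_{JJ})^{-1}$ times a product of independent gamma variables of shapes $\nu+1+l/2$, for $0\le l<j$. Hence $d_j\,\mathbb Ee_j(V^{-1})=e_j(\Lambda)$.

We also have $\mathbb Ee^{-\operatorname{tr}\Lambda T}=\det(I+\Lambda)^{-1}$. Lemma A.1 and Tonelli's theorem give
$$\mathbb E\tau(V)=\frac{\sum_j(n-j)e_j(\Lambda)}{\det(I+\Lambda)}=\operatorname{tr}(I+\Lambda)^{-1}=\operatorname{tr}P(I+P)^{-1}.\qquad∎$$

The last proof uses two standard estimates for $s=\mathrm iy$ with $y\to+\infty$ [7, §2.8].

- **(F1)** Let $w$ be smooth on $[0,2]$, with $w=O(\sigma^{n-1})$ at $0$ and $w=O((2-\sigma)^n)$ at $2$. Then
$$\int_0^2e^{-s\sigma}w(\sigma)\,d\sigma=w^{(n-1)}(0)\,s^{-n}+O(y^{-n-1}).$$
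- **(F2)** Let $\lambda>0$, and let $\chi$ be a smooth cutoff equal to one near $0$. Then, for every $q$,
$$\int_0^\infty e^{\mp st}t^{\lambda-1}\chi(t)\,dt=\Gamma(\lambda)(\pm s)^{-\lambda}+O(y^{-q}).$$

**Lemma A.4.** *The function $s\mapsto\tau(sI)$, defined for $s>0$, extends to an entire function. There are constants $c_0\in\mathbb R$ and $c_1\ne0$ such that*
$$\tau(\mathrm iyI)=c_0+c_1y^{-1/2}e^{-\mathrm iy}+O(y^{-1})\qquad\text{as }y\to+\infty .$$

*Proof.* For $n=1$, the variable $T$ is standard exponential, and $\tau(s)=s\int_0^1e^{-s\sigma}(1-\sigma)^{1/2}d\sigma$. Cutting off near $\sigma=1$ and applying (F1) and (F2) gives the claim. From now on let $n\ge2$, and put $a=(n-1)/2$.

*Reduction to one dimension.* The nonzero eigenvalues $t_1>t_2$ of $T$ have density $c_n(t_1t_2)^{a-1}(t_1-t_2)e^{-t_1-t_2}$, with $c_n>0$ [13, §3.2]. Substitute $t_l=su_l$, and then $\sigma=u_1+u_2$ and $p=u_1u_2$. We have $(u_1-u_2)\,du_1du_2=d\sigma\,dp$. Also $\det(I-T/s)=1-\sigma+p$, and
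$$e_{n-j}(I-T/s)=\binom{n-2}{j}(1-\sigma+p)+\binom{n-2}{j-1}(2-\sigma)+\binom{n-2}{j-2}.$$
For $0\le\sigma\le2$, define
$$\omega_b(\sigma)=\int_{(\sigma-1)_+}^{\sigma^2/4}p^{a-1}(1-\sigma+p)^{b-1}\,dp .$$
Then (A.1) becomes
$$\tau(sI)=c_n\sum_{j=0}^{n-1}(n-j)\,d_j\,s^{n-j}\int_0^2e^{-s\sigma}w_j(\sigma)\,d\sigma,\tag{A.2}$$
where
$$w_j=\binom{n-2}{j}\omega_{\nu+1}+\left[\binom{n-2}{j-1}(2-\sigma)+\binom{n-2}{j-2}\right]\omega_\nu .$$
The right side of (A.2) is entire in $s$.

*The singularity at $\sigma=1$.* Let $b\in\{\nu,\nu+1\}$, and let $\mathrm B$ be the beta function. If $n$ is even, then $b$ is an integer. Expanding the second factor of the integrand gives
$$\omega_b=\text{polynomial}+(-1)^b\,\mathrm B(a,b)\,(\sigma-1)_+^{a+b-1}.$$
If $n$ is odd, then $a$ is an integer. Use the variable $1-\sigma+p$, which runs from $(1-\sigma)_+$ to $(1-\sigma/2)^2$. Expanding the first factor gives
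$$\omega_b=\text{polynomial}+(-1)^a\,\mathrm B(a,b)\,(1-\sigma)_+^{a+b-1}.$$
In both cases the upper limit contributes a polynomial, because $2a$ and $2b$ are integers. Split each $w_j$ into its singular part, cut off near $\sigma=1$, and a remainder that is smooth on $[0,2]$.

*The smooth parts.* The integral defining $\omega_b$ is $O(\sigma^{2a})$ at $0$ and $O((2-\sigma)^{2b})$ at $2$. Since $2a=n-1$ and $2b\ge n$, estimate (F1) applies. The smooth parts contribute $c_0+O(y^{-1})$ to (A.2), with $c_0$ real.

*The singular parts.* We have $a+\nu=n-\frac12$. By (F2), up to negligible terms, the singular part of $\omega_\nu$ has transform
$$E(s)=\epsilon\,\Gamma(a)\Gamma(\nu)\,e^{-s}(\pm s)^{1/2-n}.$$
Here the upper sign and $\epsilon=(-1)^\nu$ apply for even $n$, while the lower sign and $\epsilon=(-1)^a$ apply for odd $n$.

In both cases, the singular part of $\omega_{\nu+1}$ has transform $-(\nu/s)E(s)$. The singular part of $(2-\sigma)\omega_\nu$ has transform $E(s)+O(y^{-n-1/2})$.

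Now $w_0=\omega_{\nu+1}$ and $w_1=(n-2)\omega_{\nu+1}+(2-\sigma)\omega_\nu$, while $d_0=1$ and $d_1=\nu$. The terms with $j\ge2$ contribute $O(y^{-3/2})$. The total contribution of the singular parts is therefore
$$c_n\bigl[-n\nu+(n-1)\nu\bigr]s^{n-1}E(s)+O(y^{-3/2})=-c_n\nu\,s^{n-1}E(s)+O(y^{-3/2}).$$
At $s=\mathrm iy$, the leading term is $c_1y^{-1/2}e^{-\mathrm iy}$, with $|c_1|=c_n\nu\,\Gamma(a)\Gamma(\nu)>0$. ∎
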